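# TWO-SIDED BOUNDS AND EXACT RATES OF INFORMATION IN GAME SYSTEMS WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

## Abstract

Kai and Kanō bounded the information still missing about a player's strategy by a sum of Bhattacharyya coefficients. We give matching upper and lower bounds for game systems with finitely many strategies and a finite, possibly unobserved, memory. For time-homogeneous systems we determine the missing information up to a power of the number of stages, and we give a formula for its exponent. The observation space is arbitrary, and no irreducibility, positivity or moment condition is needed. The exponent can be strictly larger than Chernoff's. The same accuracy holds for time-varying systems whose one-stage overlaps have a fixed zero pattern and are otherwise bounded away from zero. The results extend to cooperating players.

## 1. Introduction.

A player who watches a long game gradually learns the strategy of his opponent. What he sees, however, is seldom an independent sequence or a Markov chain. If the opponent randomizes privately, keeps a private record of the play, or is seen through noise, the observations form a hidden Markov process. Many transitions are usually forbidden, and some moves cannot be undone. We ask how fast a strategy is revealed in such a game.

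Kai and Kanō [1], building on Rényi [2], measured the missing information by the expected posterior entropy $H_t$ after $t$ stages. Their Theorem 1 bounds $H_t$ by a constant times a sum of Bhattacharyya coefficients, and their other theorems deduce conditions under which $H_t\to0$.

More is now known. Kolchinsky and Tracey [3] give a stronger bound in terms of pairwise coefficients. For independent, identically distributed observations, the exponent of $H_t$ is the smallest Chernoff information (Kanaya and Han [4]; see also [5]). Sharp bounds for two product measures with bounded likelihood ratios are in [6], and testing exponents for irreducible finite Markov chains are in [7]. Hiai, Mosonyi and Ogawa [8] and Cuneo, Jakšić, Pillet and Shirikyan [9] obtain Chernoff exponents under factorization or decoupling conditions, which cover some hidden Markov processes. For arbitrary hidden Markov chains on a finite alphabet, Kiefer and Sistla [10] show that the error decays exponentially whenever it tends to zero, but they do not identify the rate. To our knowledge, even the existence of the rate had not been established in that generality.

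Our main consequence (Theorem 3) is the following. Consider any time-homogeneous system with finitely many strategies and $N$ memory values. Either $H_t=0$ for all large $t$, or

$$c\,t^{-9}e^{-\Lambda t}\le H_t\le c'\,t^{4N^2+1}e^{-\Lambda t}\qquad(t\ge1),$$

where $\Lambda$ is given by formula (12). The formula involves pairs of strongly connected components of a finite graph. Example 1 shows that Chernoff's formula fails in general and that single components do not suffice.

In section 2 we prove a two-sided replacement for Theorem 1 of [1], valid also for time-varying systems with finite memory, and apply it to the independent and the hidden Markovian cases. Section 3 treats cooperation, and section 4 discusses the limits of the results.

Several tools are borrowed. Exponential tilting goes back to Chernoff; see [11]. Joining matrix products by short connecting words is used by Feng and Lau [12]. The effect of reducibility on large deviations appears in Dinwoodie [13]. Our lower bound combines these with a hybrid argument, which splices two tilted samples at a time when their likelihoods balance. It takes the place of a local limit theorem.

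## 2. Information in non-cooperative game systems.

Let the strategies $\theta_1,\theta_2$ be independent, with $n$ and $m\ge2$ possible values. A value $g=(g_1,g_2)$ of $(\theta_1,\theta_2)$ has probability $\pi_g>0$, and we put $\pi_*=\min_g\pi_g$. Two values $g,g'$ are *rivals* if $g_2\ne g_2'$.

The players' states at stage $\nu$ form an observation $x_\nu$ in a $\sigma$-finite measure space, which may depend on $\nu$. All integrals are taken with respect to these measures. Given $g$, the sequence $\xi_t=(x_1,\dots,x_t)$ has density $\phi_g$. With natural logarithms, put

$$H_t=E[H(\theta_2\mid\xi_t)],\qquad O_t=\max_{g,g'\ \rm rivals}\int\min(\phi_g,\phi_{g'}).$$

Player 1 obtains the *total information* if $H_t\to0$. Theorem 1 of [1] states that $H_t\le C\sum_{\rm rivals}\int\sqrt{\phi_g\phi_{g'}}$.

We begin with a standard reduction to pairs (compare [4]).

**LEMMA 1.** *We have $\pi_*O_t\le H_t\le nm\,O_t\log(em/O_t)$, where the right side is $0$ if $O_t=0$.*

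PROOF. Let $\varepsilon$ be the Bayes error for $\theta_2$. The entropy of a distribution is at least one minus its largest atom, so $H_t\ge\varepsilon$. Every decision is wrong for at least one of two rivals, so $\varepsilon\ge\pi_*O_t$.

Guessing the second coordinate of the most probable $g$ gives

$$\varepsilon\le\sum_{\{g,g'\}\ \rm rivals}\int\min(\pi_g\phi_g,\pi_{g'}\phi_{g'})\le nm\,O_t .$$

If $O_t>0$, Fano's inequality and $\log z\le z-1$ give $H_t\le\varepsilon\log(em/\varepsilon)\le\varepsilon\log(m/O_t)+O_t$. If $O_t=0$, then $\varepsilon=H_t=0$. □

We shall also use the consequence of Schwarz's inequality

$$\int\min(P,Q)\ge\tfrac12\Big(\int\sqrt{PQ}\Big)^2\tag{1}$$

for probability densities $P,Q$.

**DEFINITION 1.** The system has *memory $N$* if there are nonnegative measurable $N\times N$ matrices $A^g_\nu(x)$, with $\sum_{i'}\int A^g_\nu(i,i';x)=1$ for each $i$, such that

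$$\phi_g(\xi_t)=\sum_i\big(A_1^g(x_1)\cdots A_t^g(x_t)\big)(1,i).$$

It is *homogeneous* if the observation space and the matrices do not depend on $\nu$.

The index $i$ is the unobserved memory. A random initial memory is handled by adding a starting value. Independent observations have $N=1$. Finite Markov chains are included, as are games between randomizing finite automata observed through memoryless noise.

Fix two rivals, with matrices $A_\nu,B_\nu$ and densities $P,Q$. A *vertex* is a pair $y=(i,j)$ of memory values, and $o=(1,1)$. For $y'=(i',j')$ and $u\le v$ put

$$a_{uv}(y,y')=(A_{u+1}\cdots A_v)(i,i'),\qquad b_{uv}(y,y')=(B_{u+1}\cdots B_v)(j,j'),$$

where an empty product is the identity. For $0\le s\le1$, let $[a,b]_s=a^sb^{1-s}$ if $ab>0$, and $[a,b]_s=0$ otherwise. Define

$$f^s_{uv}=[a_{uv},b_{uv}]_s,\qquad F^s_{uv}(y,y')=\int f^s_{uv}(y,y').$$

Then $F^s_{uv}\le1$, and $F^s_{uv}$ is continuous and log-convex in $s$. Matrix multiplication and the subadditivity of $z\mapsto z^s$ give, for $u\le p\le v$,

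$$\max_zF^s_{up}(y,z)F^s_{pv}(z,y')\le F^s_{uv}(y,y')\le\sum_zF^s_{up}(y,z)F^s_{pv}(z,y').\tag{2}$$

The cases $s=0,1$ follow by continuity.

The *overlap* of $y\to y'$ at stage $\nu$ is $\int\min\{A_\nu(i,i';x),B_\nu(j,j';x)\}$. If it is positive, $y\to y'$ is an *edge* at that stage. Let $\eta\in(0,1]$ be a lower bound for all positive overlaps, over all rivals and all stages up to $t$. If a path of edges leads from $y$ at time $u$ to $y'$ at time $v$, then

$$F^s_{uv}(y,y')\ge\int\min\{a_{uv}(y,y'),b_{uv}(y,y')\}\ge\eta^{v-u},\tag{3}$$

because the minimum of two products is at least the product of the minima. If there is no such path, then $F^s_{uv}(y,y')=0$.

The *pattern is fixed* if, for each pair of rivals, the edges are the same at every stage. This is automatic in a homogeneous system. Each pair of rivals then has one directed graph, whose strongly connected components we call *components*.

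A component containing a closed path splits into cyclic classes according to its period. We fix an integer $L=L(N)\ge1$ with the following standard property. In any such component on at most $N^2$ vertices, if $l\ge L$ and the class of $z'$ comes $l$ steps after that of $z$, then a path of length $l$ leads from $z$ to $z'$.

**DEFINITION 2.** Suppose that the pattern is fixed. A *route* $\sigma$ consists of times $0=\tau_0<\dots<\tau_r=t$, with $r\le2N^2$, and vertices $y_0=o,y_1,\dots,y_r$. We require that each *leg* $[\tau_{q-1},\tau_q]$ either has length one or has both end vertices in the same component. Put

$$Z_\sigma(s)=\prod_{q=1}^rF^s_{\tau_{q-1}\tau_q}(y_{q-1},y_q),\qquad\Gamma_t(A,B)=\max_\sigma\min_{0\le s\le1}Z_\sigma(s).$$

Every path of length $t$ from $o$ determines a route: mark the times $0$ and $t$, and both ends of each step that changes the component. There are at most $N^2-1$ such steps.

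**LEMMA 2.** *Suppose that the pattern is fixed. There are $c_N,K_N>0$, depending only on $N$, such that for all $t\ge1$*

$$c_N\eta^{K_N}t^{-9}\,\Gamma_t(A,B)\le\int\min(P,Q)\le(N^2t+1)^{4N^2}\,\Gamma_t(A,B).$$

*This remains true if the row sums in Definition 1 are only required to be at most $1$.*

PROOF. *Upper bound.* The number $M$ of routes is at most $(N^2t+1)^{2N^2}$. For a route $\sigma$, let $a_\sigma$ and $b_\sigma$ be the products of the weights $a$ and $b$ of its legs.

Given observations with $PQ>0$, draw a memory path for $A$ and, independently, one for $B$, with probabilities proportional to their weights. For almost all observations, the two together form a path in the graph, and so determine a route. They pass through the marked vertices of $\sigma$ with probability $(a_\sigma/P)(b_\sigma/Q)$. This product is therefore at least $1/M$ for some $\sigma$. Both factors are at most $1$, so

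$$\min(P,Q)\le M\sum_\sigma\min(a_\sigma,b_\sigma).$$

Since $\int\min(a_\sigma,b_\sigma)\le Z_\sigma(s)$ for every $s$, the upper bound follows.

*Lower bound.* Fix a route with $Z=Z_\sigma$ not identically zero, and let $s$ minimize $Z$ on $[0,1]$. By (3), $\eta^t\le Z\le1$ throughout $[0,1]$. Exchanging $A$ and $B$ if necessary, assume $s\le1/2$. We omit the superscript $s$.

*Step 1. A tilted sample.* We sample the legs independently. Consider a leg $[u,v]$ with end vertices $y=(i,j)$ and $y^*=(i^*,j^*)$, and put $F=F_{uv}(y,y^*)$. Draw its observations $x$ with density $f_{uv}(y,y^*)/F$. Given $x$, draw independently an $A$-path $I$ from $i$ to $i^*$ and a $B$-path $J$ from $j$ to $j^*$, with probabilities proportional to their weights. Almost surely $Y_p=(I_p,J_p)$ is a path in the graph.

Let $u=p_0\le\dots\le p_d=v$, $z_0=y$ and $z_d=y^*$. The joint density of $x$ and the event $\{Y_{p_1}=z_1,\dots,Y_{p_{d-1}}=z_{d-1}\}$ is at most

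$$F^{-1}\prod_{h=1}^df_{p_{h-1}p_h}(z_{h-1},z_h).\tag{4}$$

Indeed, let $\alpha,\beta\in[0,1]$ be the conditional probabilities that $I$ and $J$ take the prescribed values. The density is $F^{-1}[a,b]_s\,\alpha\beta\le F^{-1}[a\alpha,b\beta]_s$, which is (4).

For $u\le p\le v$ define

$$U_p=\log\frac{a_{up}(y,Y_p)}{b_{up}(y,Y_p)},\qquad V_p=\log\frac{a_{pv}(Y_p,y^*)}{b_{pv}(Y_p,y^*)}.$$

Thus $U_u=V_v=0$ and $U_v=V_u$. Let $S$ be the sum of $U_v$ over all legs.

*Step 2. The size of $S$.* We have $Ee^{hS}=Z(s+h)/Z(s)$ for $-s\le h\le1-s$. This lies between $1$ and $\eta^{-t}$. Letting $h\downarrow0$ in $E(e^{hS}-1)/h$, by monotone convergence, gives $ES\ge0$. If $s>0$, the same argument gives $E(-S)\ge0$.

Hence both $X=S/2$ and $X=-sS$ satisfy $EX\ge0$ and $Ee^X\le e^D$, where $D=t\log(1/\eta)$. The inequality

$$(X+1)_+\le(D+2)\mathbf 1_{\{X>-1\}}+e^{X-D-2}$$

then gives $\Pr(X>-1)\ge1/(2D+4)\ge\eta/(4t)$. Therefore

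$$\Pr(S>-2)\ge\frac\eta{4t},\qquad\Pr(sS<1)\ge\frac\eta{4t}.\tag{5}$$

*Step 3. The increments.* For $u<\nu\le v$ put

$$\ell_\nu=\log\frac{A_\nu(I_{\nu-1},I_\nu;x_\nu)}{B_\nu(J_{\nu-1},J_\nu;x_\nu)}.$$

If $z\to z'$ is an edge, (2) and (3) give $F\ge\eta\,F_{u,\nu-1}(y,z)F_{\nu v}(z',y^*)$. By (4), the density of $(Y_{\nu-1},Y_\nu,x_\nu)$ is thus at most $\eta^{-1}f_{\nu-1,\nu}(z,z')$. Since $2s\le1$,

$$Ee^{s|\ell_\nu|}\le\eta^{-1}\sum_{z,z'}\big(F^{2s}_{\nu-1,\nu}(z,z')+F^0_{\nu-1,\nu}(z,z')\big)\le2N^4/\eta .$$

Next,

$$U_\nu-U_{\nu-1}=\ell_\nu-\log\kappa_1+\log\kappa_2,\qquad V_{\nu-1}-V_\nu=\ell_\nu-\log\kappa_3+\log\kappa_4 .$$

Here $\kappa_1$ is the conditional probability of the realized $I_{\nu-1}$ given $(x,I_\nu)$, and $\kappa_3$ is that of the realized $I_\nu$ given $(x,I_{\nu-1})$. The numbers $\kappa_2,\kappa_4$ are defined likewise for $J$. Each satisfies $E(1/\kappa)\le N$.

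Put $T=48N^4t^2/\eta^2$. Call a sample *good* if, at every stage, $e^{s|\ell_\nu|}$ and the four numbers $1/\kappa$ are at most $T$. By Markov's inequality, a sample fails to be good with probability at most $6N^4t/(\eta T)=\eta/(8t)$. In a good sample,

$$s|U_\nu-U_{\nu-1}|\le\tfrac32\log T,\qquad s|V_\nu-V_{\nu-1}|\le\tfrac32\log T.\tag{6}$$

*Step 4. Splicing.* Take two independent samples, the second marked by primes. A *cut* of the leg $[u,v]$ is a pair

$$p=\max(h,u),\qquad p'=\min(h+L,v),\qquad h\in\{u-L,\dots,v\}.$$

Given a cut in every leg, we keep the first sample on $[u,p]$ and the second on $[p',v]$, and put

$$W=\sum_{\rm legs}(U_p+V'_{p'}).$$

Start with $h=u-L$ in all legs, and increase $h$ by one at a time, one leg after another. This gives a deterministic list of at most $(L+2)t$ systems of cuts, along which $W$ passes from $S'$ to $S$.

By (5), with probability at least $(\eta/8t)^2$ both samples are good, $S>-2$ and $sS'<1$. On this event, consider the first entry of the list with $W>-2$. It satisfies $sW\le3\log T$: either it is the initial entry, or (6) applies to the last move. Consequently there is one deterministic system of cuts for which

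$$\Pr(W>-2,\ sW\le3\log T)\ge\frac{\eta^2}{64(L+2)t^3}.\tag{7}$$

Fix these cuts.

*Step 5. The law of the spliced sample.* In a given leg, call a vertex *admissible at time $p$* if a path from $y$ at time $u$ to $y^*$ at time $v$ visits it at time $p$.

Every vertex $w$ admissible at $p$ is joined to every vertex $w'$ admissible at $p'$ by a path of length $p'-p\le L$. This is clear if $p=u$ or $p'=v$. Otherwise the leg has length greater than one, so it lies in one component. Moreover $p'-p=L$, and the choice of $L$ applies.

By (2) and (3), it follows that $F_{up}(y,w)F_{p'v}(w',y^*)\le\eta^{-L}F$. Now let $z$ and $z'$ be admissible at $p$ and $p'$. Expand $F_{pv}(z,y^*)$ at time $p'$ and $F_{up'}(y,z')$ at time $p$ by (2). Only admissible vertices contribute, so

$$F_{pv}(z,y^*)\,F_{up'}(y,z')\le N^4\eta^{-L}F.$$

By (4) and independence, the retained observations of this leg, together with $Y_p=z$ and $Y'_{p'}=z'$, have density at most

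$$N^4\eta^{-L}F^{-1}f_{up}(y,z)\,f_{p'v}(z',y^*).$$

Let $\tilde a$ be the product over the legs of $a_{up}(y,z)\,a_{p'v}(z',y^*)$, and define $\tilde b$ likewise. All the retained data together have density at most

$$(N^4\eta^{-L})^r\,Z(s)^{-1}[\tilde a,\tilde b]_s ,$$

and $W=\log(\tilde a/\tilde b)$. On the event in (7),

$$\min(\tilde a,\tilde b)=[\tilde a,\tilde b]_s\min\{e^{(1-s)W},e^{-sW}\}\ge T^{-3}[\tilde a,\tilde b]_s.$$

Hence

$$\frac{\eta^2}{64(L+2)t^3}\le\frac{(N^4\eta^{-L})^r\,T^3}{Z(s)}\sum\int\min(\tilde a,\tilde b),\tag{8}$$

where the sum runs over at most $N^{4r}$ choices of admissible vertices at the cuts.

For each choice we have $P\ge\tilde a\prod a_{pp'}(z,z')$ and $Q\ge\tilde b\prod b_{pp'}(z,z')$. Integrating over the observations in the gaps and using (3), we get

$$\int\min(P,Q)\ge\eta^{Lr}\int\min(\tilde a,\tilde b).$$

Insert this in (8), and recall that $r\le2N^2$ and $T=48N^4t^2/\eta^2$. The lower bound follows, with $K_N=8+4LN^2$. □

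When the pattern is fixed, let $\Gamma_t$ be the maximum of $\Gamma_t(A,B)$ over all rivals. For an arbitrary pattern and an integer $k\ge1$, put $r=\lceil t/k\rceil$, $\tau_q=\min(qk,t)$, $y_0=o$, and

$$\Gamma_{t,k}=\max_{\rm rivals}\ \max_{y_1,\dots,y_r}\ \min_{0\le s\le1}\prod_{q=1}^rF^s_{\tau_{q-1}\tau_q}(y_{q-1},y_q).$$

**THEOREM 1.** *Let the system have memory $N$, let $t\ge1$, and put $\Delta_t=nm\{1+\log m+t\log(1/\eta)\}$.*

(a) *If the pattern is fixed, then*

$$\pi_*c_N\eta^{K_N}t^{-9}\,\Gamma_t\le H_t\le\Delta_t(N^2t+1)^{4N^2}\,\Gamma_t.\tag{9}$$

(b) *For every pattern and every $k\ge1$,*

$$\pi_*c_1\eta^{K_1k}t^{-9}\,\Gamma_{t,k}\le H_t\le\Delta_tN^{2\lceil t/k\rceil}\,\Gamma_{t,k}.\tag{10}$$

PROOF. By (3), either $O_t=0$ or $O_t\ge\eta^t$. Lemma 1 therefore gives $\pi_*O_t\le H_t\le\Delta_tO_t$, and (a) follows from Lemma 2.

For (b), expand $P$ and $Q$ over the memory values at the times $\tau_q$. The inequality $\min(\sum_ia_i,\sum_jb_j)\le\sum_{i,j}\min(a_i,b_j)$ gives $O_t\le N^{2r}\Gamma_{t,k}$.

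Conversely, fix rivals and vertices attaining $\Gamma_{t,k}>0$, and regard each block as one stage. The block weights $a$ and $b$ are subprobability densities, with overlap at least $\eta^k$ by (3). Their products over the blocks are bounded by $P$ and $Q$ respectively. Lemma 2 with $N=1$ gives $O_t\ge c_1\eta^{K_1k}r^{-9}\Gamma_{t,k}$. □

Since $a_\sigma\le P$ and $b_\sigma\le Q$, we have $\Gamma_t(A,B)\le\min_s\int[P,Q]_s\le\int\sqrt{PQ}$. Thus, up to its polynomial factor, the upper bound in (9) is at least as strong as the Bhattacharyya and Chernoff bounds.

Suppose that $\eta$ is bounded away from zero and $H_t>0$. Then (9) determines $\log H_t$ within $O(\log t)$. Even when the pattern varies, (10) with $k=\lceil\sqrt t\,\rceil$ determines it within $O(\sqrt t)$.

### A. Missing information in the independent case.

Suppose that, given $g$, the observations are independent with densities $\psi^g_\nu$. Put

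$$R_t=\min_{g,g'\ \rm rivals}\ \max_{0\le s\le1}\ \sum_{\nu=1}^t-\log\int[\psi^g_\nu,\psi_\nu^{g'}]_s .$$

Here the error can be expressed through $R_t$ alone, which matters when information accumulates slowly.

**THEOREM 2.** *Suppose that $\int\min(\psi^g_\nu,\psi^{g'}_\nu)\ge\eta>0$ for all rivals and all $\nu$. Then*

$$c\,(1+R_t)^{-9}e^{-R_t}\le H_t\le c'(1+R_t)e^{-R_t},$$

*where $c,c'>0$ depend only on $\eta,\pi_*,n,m$.*

PROOF. The upper bound follows from $O_t\le e^{-R_t}$ and Lemma 1.

For the lower bound, take rivals attaining $R_t$. Group the stages into consecutive blocks, closing a block as soon as the product of its Bhattacharyya coefficients is at most $1/2$. The last block may be incomplete. Each block has coefficient at least $\eta/2$, and hence overlap at least $\eta^2/8$ by (1).

The product of all the coefficients is at least $e^{-R_t}$, so there are at most $1+R_t/\log2$ blocks. Apply Lemma 2 with $N=1$ to the blocks, and then Lemma 1. □

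### B. Missing information in the hidden Markovian case.

Let the system be homogeneous, and write $F_t^s=F^s_{0t}$. For a pair of rivals, let $\mathcal C$ be the set of components that contain a closed path and can be reached from $o$. Write $C\preceq C'$ if $C'$ can be reached from $C$, equality being allowed. For $C\in\mathcal C$ put

$$F_t^C(s)=\sum_{y,y'\in C}F_t^s(y,y'),\qquad\lambda_C(s)=-\lim_{t\to\infty}\frac1t\log F^C_t(s).$$

A path between two vertices of $C$ stays in $C$. So (2) makes $F^C_t$ submultiplicative, the limit exists, and $F^C_t(s)\ge e^{-t\lambda_C(s)}$. Also $0\le\lambda_C\le\log(1/\eta)$.

**LEMMA 3.** *There is $c>0$ such that*

$$c\,e^{-t\lambda_C(s)}\le F^s_t(y,y')\le c^{-1}e^{-t\lambda_C(s)}\tag{11}$$

*for all $s$, whenever $y,y'\in C$ are joined by a path of length $t$. The function $\lambda_C$ is continuous and concave.*

PROOF. By (2), $F^s_t(y,y)^j\le F^C_{jt}(s)$ for all $j$, so $F^s_t(y,y)\le e^{-t\lambda_C(s)}$. Returning from $y'$ to $y$ in at most $N^2$ steps and using (3) gives the upper bound.

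Put $L'=2L+N^2$. For $t<L'$ the lower bound follows from (3). Otherwise choose $z,z'\in C$ with $F^s_{t-L'}(z,z')\ge N^{-4}e^{-t\lambda_C(s)}$. Choose $l\in[L,L+N^2)$ such that the class of $z$ comes $l$ steps after that of $y$. Then the class of $y'$ comes $L'-l\ge L$ steps after that of $z'$. Inserting the two connecting paths gives

$$F^s_t(y,y')\ge\eta^{L'}N^{-4}e^{-t\lambda_C(s)}.$$

Finally, (11) shows that $\lambda_C$ is the uniform limit of the continuous concave functions $-t^{-1}\log F_t^C$. □

We now define

$$\Lambda=\min_{\rm rivals}\ \min_{\substack{C,C'\in\mathcal C\\ C\preceq C'}}\ \max_{0\le s\le1}\ \min\{\lambda_C(s),\lambda_{C'}(s)\},\tag{12}$$

with $\Lambda=\infty$ if every $\mathcal C$ is empty.

**THEOREM 3.** *Let the system be homogeneous with memory $N$.*

(a) *If $\Lambda=\infty$, then $H_t=0$ for $t\ge N^2$. Otherwise there are $c,c'>0$, depending on the system, such that*

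$$c\,t^{-9}e^{-\Lambda t}\le H_t\le c'\,t^{4N^2+1}e^{-\Lambda t}\qquad(t\ge1).$$

(b) *Player 1 obtains the total information if and only if $\Lambda>0$.*

(c) *Let $\rho_{C,k}(s)$ be the spectral radius of $(F^s_k(y,y'))_{y,y'\in C}$. Define $\Lambda_k$ by (12), with $-k^{-1}\log\rho_{C,k}$ in place of $\lambda_C$. Then*

$$\Lambda_k\le\Lambda\le\Lambda_k+\frac{2\log N}k .$$

PROOF. (a) If every $\mathcal C$ is empty, no path of length $N^2$ starts at $o$, and so $O_t=0$ for $t\ge N^2$. Otherwise $\Gamma_t>0$ for all $t$. By Theorem 1(a), it suffices to bound $\Gamma_te^{\Lambda t}$ above and below by positive constants for $t>2N^2$.

Take a route with $Z_\sigma>0$. The components containing its legs belong to $\mathcal C$ and are totally ordered by $\preceq$. For these components the sets $\{s:\lambda_C(s)\ge\Lambda\}$ are closed intervals. By (12) any two of them meet, so they all have a common point $s$. The legs not contained in a component have total length at most $2N^2$. Thus (11) gives $Z_\sigma(s)\le c'e^{-\Lambda t}$.

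Conversely, take rivals and components $C\preceq C'$ attaining (12). By the minimax theorem there is $\gamma\in[0,1]$ such that

$$\gamma\lambda_C(s)+(1-\gamma)\lambda_{C'}(s)\le\Lambda\quad\text{for all }s.$$

Choose a path that reaches $C$ in fewer than $N^2$ steps and stays there for $t_1=\lfloor\gamma(t-2N^2)\rfloor$ steps. Let it then reach $C'$ in fewer than $N^2$ steps and stay there for the remaining $t_2$ steps. The differences $t_1-\gamma t$ and $t_2-(1-\gamma)t$ are bounded. By (2), (3) and (11), the route of this path satisfies, for all $s$,

$$Z_\sigma(s)\ge c^2\eta^{2N^2}e^{-t_1\lambda_C(s)-t_2\lambda_{C'}(s)}\ge c''e^{-\Lambda t}.$$

(b) Sufficiency follows from (a). If $\Lambda=0$, then (12) shows that $\lambda_C(1/2)=0$ for some rivals and some $C\in\mathcal C$. A path that enters $C$ and stays there shows, by (11), that $\int\sqrt{PQ}$ is bounded away from zero. By (1) and Lemma 1, so is $H_t$.

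(c) Let $M$ be the matrix in question. Iterating (2) gives

$$N^{-2(j-1)}M^j\le F^s_{jk}|_C\le M^j$$

entrywise. Hence $N^{-2}\rho_{C,k}(s)\le e^{-k\lambda_C(s)}\le\rho_{C,k}(s)$. Substitute this in (12). □

For finite alphabets, the equivalence of total information and exponential decay in (b) was already known from [10]. Part (c) gives $\Lambda$ within $\delta$ from blocks of length $O(1+\delta^{-1}\log N)$, however slowly the system mixes.

For two observed Markov chains with transition probabilities $p(i,i')$ and $q(i,i')$, only diagonal vertices can be reached from $o$. In that case $e^{-\lambda_C(s)}$ is exactly the spectral radius of $([p(i,i'),q(i,i')]_s)$ restricted to $C$.

**EXAMPLE 1.** Let $n=1$, $m=2$ and $0<\beta<\alpha<1$. An observed chain on $\{0,1,2,3,4\}$ starts at $0$. Under both strategies it moves from $0$ to $1$ or $2$ with equal probabilities, and from $3$ and $4$ to $0$.

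- Under the first strategy it stays at $1$ with probability $\alpha$ and at $2$ with probability $\beta$. Otherwise it moves from these states to $3$.
- Under the second strategy $\alpha$ and $\beta$ are exchanged, and $4$ replaces $3$.

Each chain is irreducible and aperiodic on the states it visits. The set $\mathcal C$ consists of two incomparable components, with

$$\lambda_1(s)=-s\log\alpha-(1-s)\log\beta,\qquad\lambda_2(s)=\lambda_1(1-s).$$

Hence $\Lambda=\log(1/\beta)$. On the other hand, $\min_s\int[P,Q]_s=(\alpha\beta)^{(t-1)/2}$. The Bhattacharyya and Chernoff bounds both give the smaller exponent $\frac12\log(1/\alpha\beta)$.

Now divert a small part of the exit probability at $1$ to a transition $1\to2$, under both strategies. The functions $\lambda_1,\lambda_2$ are unchanged, but the components become comparable. Then $\Lambda$ drops to $\frac12\log(1/\alpha\beta)$, which is less than $\max_s\lambda_C(s)$ for either component. So pairs of components are needed in (12).

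**EXAMPLE 2.** Again let $n=1$ and $m=2$. An observed chain on $1,\dots,d$ starts at $1$. Under both strategies it stays put with probability $1/2$, and it moves from $i<d$ to $i+1$ with probability $1/4$. The remaining probability goes to an absorbing state that reveals the strategy.

Here $\Gamma_t=2^{-t}$, whereas $O_t\ge\binom t{d-1}2^{-t-d+1}$. By Lemma 1, the power of $t$ in the upper bound of (9) must grow with $N$.

## 3. Information in cooperative game systems.

As in [1], let four players have independent strategies $\theta_1,\dots,\theta_4$, each with finitely many values. Cooperating players disclose their strategies to one another. For a group $G\subset\{1,2,3\}$ containing player 1, put

$$J_{G:4}(t)=H(\theta_4)-E[H(\theta_4\mid(\theta_i)_{i\in G},\xi_t)].$$

Two strategy profiles are *$G$-rivals* if they agree on $G$ and differ in the fourth coordinate. Define $\Gamma_t$, $\Gamma_{t,k}$, $R_t$ and $\Lambda=\Lambda_G$ as in section 2, using $G$-rivals.

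**THEOREM 4.** *Under their respective hypotheses, Theorems 1–3 hold for $H(\theta_4)-J_{G:4}(t)$ in place of $H_t$, up to constant factors depending on the prior. In particular, suppose that the system is homogeneous with finite memory and that $\Lambda_{\{1,2\}}>\Lambda_{\{1,3\}}$. Then $J_{\{1,2\}:4}(t)>J_{\{1,3\}:4}(t)$ for all large $t$.*

PROOF. Fix the strategies of the members of $G$. What remains is a system as in section 2. Its second parameter is $\theta_4$, and its first parameter collects the strategies of the players outside $G\cup\{4\}$.

The quantity $H(\theta_4)-J_{G:4}(t)$ is an average, with fixed positive weights, of the values $H_t$ of these finitely many systems. It therefore lies between a constant multiple of their maximum and that maximum. This proves the first assertion. The second follows by comparing the bounds of Theorem 3(a) for the two groups. □

Thus (12) decides the long-run choice of a partner whenever the two exponents differ.

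## 4. Discussion.

The bound of [1] uses the exponent $s=1/2$ for all histories, and Chernoff's bound uses one optimized exponent. Theorem 1(a) shows that, for finite memory and a fixed pattern, it is enough to choose $s$ separately on each route. For homogeneous systems, two components of a route determine the rate.

The results have the following limits.

(1) The upper bound of [1] holds for arbitrary processes, including chains with denumerably many states. Our matching bounds require finite memory.

(2) Some dependence on $\eta$ is necessary in the lower bounds. For one observation with equally likely laws $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$, the missing information has order $\varepsilon\log(1/\varepsilon)$, while $\Gamma_1$ has order $\sqrt\varepsilon$.

(3) The powers $-9$ and $4N^2+1$ have not been optimized. We do not determine the exact power of $t$ for a given hidden system, and Theorem 4 does not compare two groups with equal exponents.
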